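\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{physics}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\title{No finite formula for squashed entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Esq}{E_{\text{sq}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vect}[1]{|#1\rangle\!\rangle}

\begin{document}

\maketitle
\begin{abstract}
Squashed entanglement is an infimum over a conditioning system of unbounded size, and it was recently shown that no finite dimensional system need attain it. We prove that neither a different finite formula nor an infinite dimensional system removes this difficulty. On $\mathbb{C}^{10}\otimes\mathbb{C}^{10}$, squashed entanglement cannot be written with finitely many entropies, arithmetic operations and optimizations over systems of bounded dimension. More generally, it is not definable in any o-minimal structure. The reason is that, on an explicit family of states, a one-sided derivative jumps at a dense set of roots of unity. We also give states on $\mathbb{C}^{9}\otimes\mathbb{C}^{9}$ whose squashed entanglement equals $\log 3$ and is attained on no Hilbert space of any dimension, although it is attained on the hyperfinite $\mathrm{II}_1$ factor. Finally, the squashed entanglement of every finite dimensional state is attained on some von Neumann algebra.
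\end{abstract}

\section{Preliminaries}
Let $A$ and $B$ be finite dimensional. Write $S(X|E)=S(XE)-S(E)$, so that the \textit{conditional mutual information} (CMI) is
\begin{align}\label{eq:cmi}
I(A:B\mid E)=S(A|E)+S(B|E)-S(AB|E).
\end{align}
The \textit{squashed entanglement} $\Esq(\rho_{AB})$ is the infimum of $\frac12 I(A:B\mid E)$ over all finite dimensional extensions $\omega_{ABE}$ of $\rho_{AB}$~\cite{CW04}. We call an extension \textit{optimal} if its CMI equals $2\Esq(\rho_{AB})$.

Since $\Esq$ is additive, only the unbounded size of $E$ keeps its definition from being a finite expression. The problem of bounding such auxiliary systems is discussed in~\cite{BG14}. Ahmed and Smith~\cite{AS26} proved that a partially dephased Bell pair has no finite dimensional optimal extension. Analogous results followed for the information bottleneck~\cite{WCDHW26} and the symmetric side channel capacity~\cite{IGAMS26}.

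These results leave two possibilities open. First, $\Esq$ might be given by some other finite expression, because an infimum can be unattained and still have a closed form. Second, the infimum might always be attained on an infinite dimensional Hilbert space, which is known to give the same value~\cite{Sh16}. Here we exclude both. The second phenomenon has precedents for quantum correlation sets and factorizable channels~\cite{Sl19,MR20}. We begin by making both questions precise.

A \textit{finite formula} builds a function from real constants and matrix entries in finitely many steps. Each step is an arithmetic operation, an exponential, a logarithm, or a supremum or infimum over finitely many real variables, subject to finitely many equalities and inequalities between functions already built. This covers eigenvalues, von Neumann and R\'enyi entropies, relative entropies, and any finite nesting of optimizations of these over states and channels of bounded dimension. The formula may depend arbitrarily on $\dim A$ and $\dim B$. Every such function is first order definable in the real field with exponentiation. By Wilkie's theorem~\cite{Wi96} that structure is \textit{o-minimal}: each definable subset of $\mathbb{R}$ is a finite union of points and intervals. See~\cite{vdD98} for background, and~\cite{WCP11} for an earlier use of real definability in quantum information.

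An \textit{extension on a von Neumann algebra} $\cM$ is a normal state $\omega$ on $\mathcal{B}(AB)\otimes\cM$ with marginal $\rho_{AB}$. Its CMI is given by~\eqref{eq:cmi} with $S(X|\cM)=-D(\omega_{X\cM}\|\Tr_X\otimes\,\omega_{\cM})$, where $D$ is Araki's relative entropy. A Hilbert space $E$ corresponds to $\cM=\mathcal{B}(E)$. Type I algebras allow, in addition, arbitrary classical variables, continuous ones included. If an increasing net of unital subalgebras $\cM_i$ generates $\cM$, then martingale convergence of relative entropy~\cite{Ko86,OP93} gives
\begin{align}\label{eq:mart}
I(A:B\mid\cM_i)\to I(A:B\mid\cM).
\end{align}

We need two lemmas. The first is a stability statement for a symmetric case of strong subadditivity. Its proof follows the method of Lieb and Ruskai~\cite{LR73}; see also~\cite{SBT17}.

\begin{lemma}\label{lem:sym}
Let $U,V$ be independent and uniform on $\mathbb{Z}_3$. Suppose that, given $(U,V)=(u,v)$, a finite dimensional system $E$ is in the state $\sigma_{uv}$, and that $\sigma_{uv}=\sigma_{vu}$. Then
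\begin{align}
I(U:V\mid E)\ge \tfrac29\, I(U:E)^2 .
\end{align}
\end{lemma}
\begin{proof}
By continuity we may assume that every $\sigma_{uv}$ is positive definite. Put $\sigma_u=\frac13\sum_v\sigma_{uv}$, $\sigma=\frac13\sum_u\sigma_u$, and
\begin{align}
G_{uv}=\Tr\sigma_u\mathcal{T}(\sigma_v),\qquad \mathcal{T}(X)=\int_0^\infty(\sigma+s)^{-1}X(\sigma+s)^{-1}ds .
\end{align}
Since $\mathcal{T}(\sigma)=\mathbb{I}$, the numbers $G_{uv}/9$ form a probability distribution. Lieb's triple matrix inequality~\cite{Li73} states that $\Tr e^{\log\sigma_u+\log\sigma_v-\log\sigma}\le G_{uv}$. Together with positivity of relative entropy, it gives
\begin{align}
I(U:V\mid E)=\frac19\sum_{u,v}\Tr\sigma_{uv}(\log\sigma_{uv}-\log\sigma_u-\log\sigma_v+\log\sigma)\ge-\frac19\sum_{u,v}\log G_{uv}.
\end{align}
The right side is the relative entropy of the uniform distribution with respect to $G/9$. By Pinsker's inequality, applied to the event $u=v$, it is at least $2\,[\frac19\sum_u(G_{uu}-1)]^2$. Operator concavity of the logarithm gives $\log\sigma_u-\log\sigma\le\mathcal{T}(\sigma_u-\sigma)$, so $D(\sigma_u\|\sigma)\le G_{uu}-1$. Hence $\frac19\sum_u(G_{uu}-1)\ge\frac13I(U:E)$.
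\end{proof}

If $m\times m$ matrices satisfy $x_0^3=x_1^3=x_2^3=\mathbb{I}$ and $x_0x_1x_2=q\mathbb{I}$, then taking determinants gives $q^{3m}=1$. The second lemma is a robust form of this remark, in the spirit of~\cite{EL89}.

\begin{lemma}\label{lem:det}
Let $x_0,x_1,x_2$ be unitary matrices with $x_u^3=\mathbb{I}$, let $|q|=1$, and let $\sigma$ be a density matrix with largest eigenvalue $\mu$. Put $\xi=\sqrt\sigma$ and
\begin{align}\label{eq:delta}
\delta^2=\sum_u\|x_u\xi-\xi x_u\|_2^2+\|(x_0x_1x_2-q)\xi\|_2^2 .
\end{align}
Then $|q^{3m}-1|\le64\,\delta\mu^{-3/2}$ for some integer $m$ with $1\le m\le\min\{\mathrm{rank}\,\sigma,\,4/\mu\}$.
\end{lemma}
\begin{proof}
Let $s=s_1\ge s_2\ge\cdots$ be the eigenvalues of $\xi$, followed by a zero, so that $s^2=\mu$. Fewer than $4/s^2$ of them exceed $s/2$. Hence there is an $m\le 4/s^2$ with $s_m>s/2$ and $s_m-s_{m+1}\ge s^3/8$. Let $Q$ project onto the first $m$ eigenvectors. Comparing matrix elements in the eigenbasis gives $\|[x_u,Q]\|_2\le\eta:=8\delta/s^3$.

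Regard $y_u=Qx_uQ$ as contractions on the range of $Q$. For any $a,b,c$,
\begin{align}
\|Qx_ax_bx_cQ-y_ay_by_c\|_1=\|Qx_aQ^\perp x_bx_cQ+y_aQx_bQ^\perp x_cQ\|_1\le3\eta^2 .
\end{align}
Also $\|Q(x_0x_1x_2-q)Q\|_1\le\sqrt m\cdot2\delta/s\le\eta/2$.

Contractions satisfy $|\det X-\det Y|\le\|X-Y\|_1$, because the adjugate has norm at most one along the segment joining them. Thus $d_u=\det y_u$ obeys $|d_u|\le1$, $|d_u^3-1|\le3\eta^2$ and $|d_0d_1d_2-q^m|\le3\eta^2+\eta/2$. Cubing, we find
\begin{align}
|q^{3m}-1|\le\min\{2,\ 18\eta^2+\tfrac32\eta\}\le8\eta,
\end{align}
which is the claim.
\end{proof}

The following standard facts will also be used.
\begin{itemize}
\item[(i)] Let $V$ and $K$ be the outcomes of measuring a qutrit in the computational and the Fourier basis, respectively. For any joint state of the qutrit with $EF$, we have $S(V|E)+S(K|F)\ge\log3$~\cite{RB09,BCCRR10}. An uncertainty relation was first used to bound $\Esq$ in~\cite{CW05}.
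\item[(ii)] Some measurement on $E$ guesses a classical variable $K$ with probability at least $e^{-S(K|E)}$~\cite{KRS09,TCR09}.
\item[(iii)] For states with $\mathrm{supp}\,\alpha\subseteq\mathrm{supp}\,\beta$, we have $\|\sqrt\alpha-\sqrt\beta\|_2^2\le D(\alpha\|\beta)\le\Tr\alpha^2\beta^{-1}-1$.
\item[(iv)] $\|\sqrt{XX^\dagger}-\sqrt{YY^\dagger}\|_2\le\sqrt2\,\|X-Y\|_2$~\cite{AY81}. This also follows from~\cite[Lemma 1]{AS26}.
\item[(v)] $S(X|E)$ is uniformly continuous in trace norm, with a modulus that depends only on $\dim X$~\cite{AF04}.
\end{itemize}
Logarithms are natural throughout, $h_2$ is the binary entropy, and $\zeta=e^{2\pi i/3}$. The indices $u,v,k$ range over $\mathbb{Z}_3$.

\section{Main results}
Fix an orthonormal basis $\{e_{uv}:0\le u\le v\le2\}$ of $\mathbb{C}^6$. Given a phase $q$, complete it to a $3\times3$ array by
\begin{align}\label{eq:array}
e_{10}=e_{01},\qquad e_{21}=e_{12},\qquad e_{20}=\bar q\,e_{02}.
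\end{align}
Fourier transforming each row gives nine unit vectors, to which we add a tenth:
\begin{align}
\phi_{uk}=\frac1{\sqrt3}\sum_v\zeta^{-kv}e_{uv},\qquad \phi_*=\frac{e_{02}-e_{11}}{\sqrt2}.
\end{align}
For $0\le t<1$, assign the probabilities $p_{uk}=(1-t)/9$ and $p_*=t$, and define the maximally correlated state
\begin{align}
\rho_{q,t}=\sum_{z,z'}\sqrt{p_zp_{z'}}\,\langle\phi_{z'}|\phi_z\rangle\,\ketbra{zz}{z'z'}
\end{align}
on $\mathbb{C}^{10}\otimes\mathbb{C}^{10}$. The state $\rho_q:=\rho_{q,0}$ lives on $\mathbb{C}^9\otimes\mathbb{C}^9$. We write $\lambda=q^3$, let $n\in\{1,2,\dots,\infty\}$ be the multiplicative order of $\lambda$, and put
\begin{align}
\kappa(x)=\min\{|\lambda^m-1|:m\in\mathbb{Z},\ 1\le m\le x\}.
\end{align}

\begin{theorem}\label{thm:attain}
For every phase $q$ we have $\Esq(\rho_q)=\log3$. Moreover:
\begin{itemize}
\item[(a)] For every extension on a Hilbert space $E$ of any dimension,
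\begin{align}\label{eq:gap}
I(A:B\mid E)_\omega\ge2\log3+10^{-14}\mu^6\,\kappa(4/\mu)^4,
\end{align}
where $\mu$ is the largest eigenvalue of $\omega_E$.
\item[(b)] If $n<\infty$, an optimal extension exists, and its least possible dimension lies between $n$ and $3n$.
\item[(c)] If $n=\infty$, there is no optimal extension on any Hilbert space, nor on any type I von Neumann algebra. There is one on the hyperfinite $\mathrm{II}_1$ factor.
\end{itemize}
\end{theorem}
\begin{proof}
The state $\rho_{q,t}$ is purified by $\sum_z\sqrt{p_z}\ket{zz}\otimes\phi_z$. Its finite dimensional extensions therefore arise from isometries $W:\mathbb{C}^6\to E\otimes F$ by discarding $F$. By purity,
\begin{align}\label{eq:EF}
I(A:B\mid E)=S(Z|E)+S(Z|F),
\end{align}
where $Z$ is a classical variable with distribution $p$, and $EF$ is in the state $W\phi_z$ when $Z=z$.

For $t=0$ we have $Z=(U,K)$. Identify vectors of $E\otimes F$ with matrices, and write $We_{uv}=\vect{M_{uv}}$ and $W\phi_{uk}=\vect{N_{uk}}$. Put
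\begin{align}
\sigma_{uv}=M_{uv}M_{uv}^\dagger,\qquad\sigma=\omega_E=\frac19\sum_{u,v}\sigma_{uv},\qquad\xi=\sqrt\sigma,
\end{align}
and denote the excess CMI by $\epsilon=\epsilon(W)=S(UK|E)+S(UK|F)-2\log3$.

\vspace{4mm}
\noindent\textbf{Step 1 (the lower bound):} For each $u$, consider the state $\frac1{\sqrt3}\sum_v\ket v\vect{M_{uv}}$. Measuring the qutrit in the computational basis gives a uniform outcome $V$ and leaves $\vect{M_{uv}}$. Measuring it in the Fourier basis gives $K$ and leaves $\vect{N_{uk}}$. Averaging fact (i) over $u$,
\begin{align}
S(K|UF)\ge\log3-S(V|UE)=I(V:E)+I(U:V\mid E).
\end{align}
By~\eqref{eq:array} we have $\sigma_{uv}=\sigma_{vu}$, so $I(V:E)=I(U:E)$. The same statements hold with $E$ and $F$ exchanged. The chain rule now gives
\begin{align}\label{eq:eps}
\epsilon&=S(K|UE)+S(K|UF)-I(U:E)-I(U:F)\nonumber\\
&\ge I(U:V\mid E)+I(U:V\mid F)\ge0 .
\end{align}
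Thus $\Esq(\rho_q)\ge\log3$.

\vspace{4mm}
\noindent\textbf{Step 2 (a small excess produces three unitaries):} Suppose $\epsilon\le1$. Lemma~\ref{lem:sym} and~\eqref{eq:eps} give $I(U:E)^2+I(U:F)^2\le\frac92\epsilon$, and hence $I(U:E)+I(U:F)\le3\sqrt\epsilon$. It follows that
\begin{align}\label{eq:small}
S(K|UE)\le4\sqrt\epsilon,\qquad I(UV:E)=2I(U:E)+I(U:V\mid E)\le7\sqrt\epsilon .
\end{align}
By fact (iii), the second bound implies
\begin{align}\label{eq:flat}
\sum_{u,v}\|\sqrt{\sigma_{uv}}-\xi\|_2^2\le63\sqrt\epsilon .
\end{align}
By fact (ii) and the first bound, $K$ can be guessed from $U$ and $E$ with error probability at most $4\sqrt\epsilon$. Embed $E$ as $E\otimes\ket0$ in $E\otimes\mathbb{C}^3$ and dilate the guessing measurements. This gives, for each $u$, a projective measurement $\{P_{uk}\}_k$, with
\begin{align}
\sum_{u,k}\|(\mathbb{I}-P_{uk})N_{uk}\|_2^2\le36\sqrt\epsilon.
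\end{align}
Define the unitaries $x_u=\sum_k\zeta^kP_{uk}$, which satisfy $x_u^3=\mathbb{I}$. Since $M_{uv}=\frac1{\sqrt3}\sum_k\zeta^{kv}N_{uk}$ and $|1-\zeta|^2=3$, Parseval's identity gives
\begin{align}\label{eq:shift}
\sum_{u,v}\|x_uM_{uv}-M_{u,v+1}\|_2^2=\sum_{u,k}\|(x_u-\zeta^k)N_{uk}\|_2^2\le108\sqrt\epsilon .
\end{align}
So $x_u$ approximately shifts row $u$ of the array. The identifications~\eqref{eq:array} join three such shifts into a loop:
\begin{align}
M_{20}\xrightarrow{\ x_2\ }M_{21}=M_{12}\xrightarrow{\ x_1\ }M_{10}=M_{01}\xrightarrow{\ x_0\ }M_{02}=qM_{20}.
\end{align}
By~\eqref{eq:shift} and Cauchy--Schwarz, $\|(x_0x_1x_2-q)M_{20}\|_2\le18\epsilon^{1/4}$. This norm is unchanged when $M_{20}$ is replaced by $\sqrt{\sigma_{20}}$. Then~\eqref{eq:flat} yields $\|(x_0x_1x_2-q)\xi\|_2\le34\epsilon^{1/4}$.

Next, fact (iv) gives
\begin{align}
\|x_u\xi x_u^\dagger-\xi\|_2\le\|\xi-\sqrt{\sigma_{u0}}\|_2+\sqrt2\,\|x_uM_{u0}-M_{u1}\|_2+\|\sqrt{\sigma_{u1}}-\xi\|_2 .
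\end{align}
The $\ell^2$ norm over $u$ of the right side is at most $(\sqrt{126}+\sqrt{216})\epsilon^{1/4}\le26\epsilon^{1/4}$. The quantity~\eqref{eq:delta} therefore satisfies
\begin{align}\label{eq:defect}
\delta^2\le(26^2+34^2)\sqrt\epsilon=1832\sqrt\epsilon .
\end{align}

\vspace{4mm}
\noindent\textbf{Step 3 (extensions with no excess):} Choose unitaries $a_0,a_1$ with $a_0a_1=\lambda a_1a_0$, as follows. For $2\le n<\infty$, take the $n\times n$ clock and shift matrices. For $n=\infty$, take the generators of the irrational rotation algebra, which generate the hyperfinite $\mathrm{II}_1$ factor. For $n=1$, take the scalars $\zeta$ and $\zeta^2$. Put $a_2=(a_1a_0)^{-1}$.

Let $\cM$ consist of the $3\times3$ matrices over the von Neumann algebra they generate, and let $\tau$ be its normalized trace. Then $\cM$ is the full matrix algebra of size $3n$ or, for $n=\infty$, the hyperfinite $\mathrm{II}_1$ factor. The element $\Lambda=\mathrm{diag}(a_0,a_1,a_2)$ has $\tau(\Lambda)=0$. This is clear for $n=1$, and otherwise each $a_i$ is conjugate to $\lambda a_i$. Define
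\begin{align}
x_0=\sum_{i\in\mathbb{Z}_3}\ketbra{i+1}{i}\otimes\mathbb{I},\qquad x_1=x_0\Lambda,\qquad x_2=q\,(x_0x_1)^{-1}.
\end{align}
The identities $a_2a_1a_0=\mathbb{I}$ and $a_1a_2a_0=\lambda\mathbb{I}$ give $x_1^3=\mathbb{I}$ and $(x_0x_1)^3=\lambda\mathbb{I}$. Hence $x_u^3=\mathbb{I}$ for all $u$, and $x_0x_1x_2=q\mathbb{I}$. Consequently the unitaries
\begin{align}
g_{0v}=x_0^{v-1},\qquad g_{1v}=x_1^{v},\qquad g_{2v}=x_2^{v-1}x_1^{-1}
\end{align}
obey the identifications~\eqref{eq:array}.

The six of them with $u\le v$ form three pairs: $\{\mathbb{I},x_2x_1^{-1}\}$, $\{x_0,x_1\}$ and $\{x_0^{-1},x_1^{-1}\}$. Different pairs occupy different cyclic diagonals of a $3\times 3$ matrix, so they are orthogonal in $L^2(\tau)$. Within each pair the inner product has modulus $|\tau(\Lambda)|=0$. For the first pair this follows from $\tau(x_2x_1^{-1})=q\,\tau(x_0^{-1}x_1^{-2})=q\,\tau(\Lambda)$. Thus $e_{uv}\mapsto g_{uv}$ is an isometry $W_q:\mathbb{C}^6\to L^2(\tau)$. It sends $\phi_{uk}$ to $n_{uk}=\sqrt3\,P_{uk}g_{u0}$, where $P_{uk}$ is the spectral projection of $x_u$ for $\zeta^k$.

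The operator $\frac19\sum_{z,z'}\ketbra{zz}{z'z'}\otimes n_zn_{z'}^\dagger$ is therefore the density, with respect to $\Tr\otimes\,\tau$, of an extension of $\rho_q$ with marginal $\tau$ on $\cM$. It is a projection, because $\frac19\sum_zn_z^\dagger n_z=\mathbb{I}$. So $S(AB|\cM)=0$. Its marginals on $A\cM$ and $B\cM$ have density $\frac13\sum_{u,k}\ketbra{uk}{uk}\otimes P_{uk}$, so $S(A|\cM)=S(B|\cM)=\log3$. The CMI is $2\log3$.

For $n<\infty$, this proves that $\Esq(\rho_q)=\log3$, attained in dimension $3n$. For $n=\infty$, take roots of unity $q_i\to q$ and apply the isometries $W_{q_i}$ to the vectors $\phi_{uk}$ of $q$. By fact (v), $\epsilon(W_{q_i})\to0$. So again $\Esq(\rho_q)=\log3$, and the extension on the $\mathrm{II}_1$ factor is optimal.

\vspace{4mm}
\noindent\textbf{Step 4 (the obstruction):} Consider a finite dimensional extension that is block diagonal with respect to $E=\bigoplus_jE_j$, a single block being allowed. Write $\sigma=\bigoplus_jw_j\sigma^{(j)}$ with states $\sigma^{(j)}$, and let $\mu_j$ be the largest eigenvalue of $\sigma^{(j)}$.

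The measurements in Step 2 can be chosen and dilated block by block. Then $\delta^2=\sum_jw_j\delta_j^2$, where $\delta_j$ is the quantity~\eqref{eq:delta} for block $j$. Lemma~\ref{lem:det} and~\eqref{eq:defect} give integers $1\le m_j\le\min\{\dim E_j,4/\mu_j\}$ with
\begin{align}\label{eq:blocks}
\sum_jw_j\,\mu_j^3\,|\lambda^{m_j}-1|^2\le64^2\cdot1832\sqrt\epsilon\le10^7\sqrt\epsilon .
\end{align}
For $\epsilon>1$ this holds trivially. With a single block, it proves (a) in finite dimension. It also shows that $\epsilon=0$ forces $\dim E\ge n$, which completes (b).

Let $E$ now be an arbitrary Hilbert space. Restrict the extension to the algebras $\mathcal{B}(L)+\mathbb{C}\mathbb{I}$, where $L$ runs over the finite dimensional subspaces containing a fixed top eigenvector of $\omega_E$. Each restriction is a finite dimensional extension whose conditioning state has largest eigenvalue at least $\mu$. The right side of~\eqref{eq:gap} is nondecreasing in $\mu$, so (a) follows from~\eqref{eq:mart}.

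Finally, let $n=\infty$ and let $\omega$ be an extension on a type I algebra. Such an algebra has the form $\prod_\alpha\mathcal{Z}_\alpha\bar\otimes\mathcal{B}(\mathcal{H}_\alpha)$ with each $\mathcal{Z}_\alpha$ abelian. By normality, one summand contains a projection $\pi=\mathbb{I}\otimes\ketbra{h}{h}$ with $a:=\omega(\pi)>0$.

Choosing finitely many $\alpha$, finite dimensional subalgebras of $\mathcal{Z}_\alpha$ and finite dimensional subspaces of $\mathcal{H}_\alpha$, and adjoining the identity, we obtain a generating net of finite dimensional subalgebras $\cM_i$ that contain $\pi$. Since $\pi\cM_i\pi$ is abelian, $\pi$ has rank at most one in each block of $\cM_i$. Hence $\sum_jw_j\mu_j\ge a$, so the blocks with $\mu_j\ge a/2$ have total weight at least $a/2$. By~\eqref{eq:blocks}, the excess $\epsilon_i$ of the restriction to $\cM_i$ satisfies
\begin{align}
10^7\sqrt{\epsilon_i}\ge(a/2)^4\,\kappa(8/a)^2>0 .
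\end{align}
This bound does not depend on $i$. By~\eqref{eq:mart}, $\omega$ is not optimal, which completes (c).
\end{proof}

Since $S(E)\ge\log(1/\mu)$, part (a) shows that for $n=\infty$ the entropy of the conditioning system diverges along every minimizing sequence. For example, if $\lambda=e^{2\pi i\sqrt2}$, then $\kappa(x)\ge c/x$ for a constant $c>0$. An excess of at most $\epsilon$ then requires $S(E)\ge\frac1{10}\log(1/\epsilon)-O(1)$.

So far the arithmetic of $q$ has affected only the optimal extensions. Switching on the tenth vector makes it affect the value.

\begin{theorem}\label{thm:formula}
For every phase $q$, the limit
\begin{align}
J(q)=\lim_{t\downarrow0}\frac{h_2(t)+(1-t)\log3-\Esq(\rho_{q,t})}{t}
\end{align}
exists, and
\begin{align}\label{eq:J}
J(q)=\begin{cases}1-\log2,& n=\infty,\\[1mm]
1-\log2+\displaystyle\sum_{j=1}^\infty\frac{2}{jn\,(j^2n^2-1)},& n\ge3\text{ finite and odd}.\end{cases}
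\end{align}
Consequently, squashed entanglement on $\mathbb{C}^{10}\otimes\mathbb{C}^{10}$ is not definable in any o-minimal expansion of the real field. In particular, it has no finite formula.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof. In particular, $\sigma$ and $\epsilon(W)$ refer to $t=0$.

\vspace{4mm}
\noindent\textbf{Step 1 (reduction to minimizing sequences):} Let $\sigma_*$ be the marginal of $W\phi_*$ on $E$. For a state $\alpha$ supported in $\mathrm{supp}\,\sigma$, define the Holevo information
\begin{align}\label{eq:chi}
\chi_t(\alpha)&=S((1-t)\sigma+t\alpha)-(1-t)S(\sigma)-tS(\alpha)\nonumber\\
&=tD(\alpha\|\sigma)-D((1-t)\sigma+t\alpha\,\|\,\sigma).
\end{align}
Since $\ketbra{\phi_*}{\phi_*}\le\mathbb{I}\le\sum_{u,v}\ketbra{e_{uv}}{e_{uv}}$, we have $\sigma_*\le9\sigma$. For $\alpha=\sigma_*$, fact (iii) bounds the last term of~\eqref{eq:chi} by $t^2(\Tr\sigma_*^2\sigma^{-1}-1)\le8t^2$. Thus
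\begin{align}\label{eq:sandwich}
0\le D(\sigma_*\|\sigma)-\chi_t(\sigma_*)/t\le8t .
\end{align}
For the state $\rho_{q,t}$, the chain rule gives
\begin{align}
S(Z|E)=h_2(t)-\chi_t(\sigma_*)+(1-t)S(UK|E).
\end{align}
Let $T(W)\in[0,\log9]$ be the average of $D(\sigma_*\|\sigma)$ and the corresponding quantity for $F$. By~\eqref{eq:EF} and~\eqref{eq:sandwich},
\begin{align}
\frac{h_2(t)+(1-t)\log3-\Esq(\rho_{q,t})}{t}=\sup_W\Big\{T(W)-\frac{1-t}{2t}\,\epsilon(W)\Big\}+O(t).
\end{align}
By Theorem~\ref{thm:attain}, $\epsilon(W)$ is nonnegative and has infimum zero. So the limit $J(q)$ exists, and it is the largest value of $\limsup_iT(W_i)$ over sequences with $\epsilon(W_i)\to0$.

We will evaluate it using the function $f(e^{i\vartheta})=(1-\cos\vartheta)\log(1-\cos\vartheta)$. Multiplying the series $\log(1-\cos\vartheta)=-\log2-2\sum_{m\ge1}\frac{\cos m\vartheta}{m}$ by $1-\cos\vartheta$ gives the absolutely convergent expansion
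\begin{align}\label{eq:fourier}
f(e^{i\vartheta})=1-\log2+\big(\log2-\tfrac32\big)\cos\vartheta+\sum_{m\ge2}\frac{2\cos m\vartheta}{m(m^2-1)} .
\end{align}

\vspace{4mm}
\noindent\textbf{Step 2 (upper bound on $J$):} Let $n\ge3$, finite or infinite, and take any sequence with $\epsilon(W_i)\to0$. We suppress the index $i$, and write $X\approx Y$ when $\|X-Y\|_2\to0$. Let $x_u$ be the unitaries satisfying~\eqref{eq:shift} and~\eqref{eq:defect}, and put
\begin{align}
r=x_0x_1x_2,\qquad y=x_0x_1^{-1},\qquad y'=x_1^{-1}x_0 .
\end{align}
For any fixed word $w$ in the $x_u$, \eqref{eq:defect} gives $w\xi\approx\xi w$, and hence $rw\xi\approx r\xi w\approx q\,w\xi$. So a factor $r$ may be replaced by $q$ anywhere in a fixed word applied to $\xi$.

The relations $x_u^3=\mathbb{I}$ give the exact identity $yy'=(x_0x_1)^3y'y=(rx_2^{-1})^3y'y$. It follows that $y^my'\xi\approx\lambda^my'y^m\xi$ for each fixed $m$. In the Hilbert--Schmidt inner product,
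\begin{align}
\Tr\sigma y^m=\langle\xi y',y^m\xi y'\rangle=\langle y'\xi,y^my'\xi\rangle+o(1)=\lambda^m\Tr\sigma y^m+o(1).
\end{align}
Hence $\Tr\sigma y^m\to0$ whenever $\lambda^m\ne1$. By~\eqref{eq:fourier},
\begin{align}\label{eq:flim}
\limsup\,\Tr\sigma f(y)\le1-\log2+\sum_{m\ge2:\ \lambda^m=1}\frac2{m(m^2-1)} .
\end{align}

It remains to compare $D(\sigma_*\|\sigma)$ with $\Tr\sigma f(y)$. By~\eqref{eq:shift},
\begin{align}
M_{02}\approx x_0M_{01}=x_0M_{10}\approx yM_{11}.
\end{align}
Put $b=(y-\mathbb{I})/\sqrt2$. Using~\eqref{eq:flat} and $b\xi\approx\xi b$, we see that the operators $\sigma_*$, $b\sigma_{11}b^\dagger$, $b\sigma b^\dagger$ and $\xi bb^\dagger\xi$ differ by $o(1)$ in trace norm. In particular $c:=\Tr\sigma bb^\dagger\to1$, and the state $\tilde\sigma=\xi bb^\dagger\xi/c$ satisfies $\|\tilde\sigma-\sigma_*\|_1\to0$.

Let $y=\sum_\vartheta e^{i\vartheta}\Pi_\vartheta$ be the spectral decomposition, and let $\nu(\vartheta)=\Tr\sigma\Pi_\vartheta$. Consider the channel that prepares $\xi\Pi_\vartheta\xi/\nu(\vartheta)$ on each input $\vartheta$ with $\nu(\vartheta)>0$. It maps $\nu$ to $\sigma$, and maps $(1-\cos\vartheta)\nu/c$ to $\tilde\sigma$. By data processing,
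\begin{align}
D(\tilde\sigma\|\sigma)\le c^{-1}\Tr\sigma f(y)-\log c=\Tr\sigma f(y)+o(1).
\end{align}
Now fix $0<s<1$. Since $\chi_s$ is a mutual information between one bit and $E$, fact (v) gives $\chi_s(\sigma_*)=\chi_s(\tilde\sigma)+o(1)$. By~\eqref{eq:sandwich} and~\eqref{eq:chi},
\begin{align}
D(\sigma_*\|\sigma)\le8s+\chi_s(\tilde\sigma)/s+o(1)\le8s+\Tr\sigma f(y)+o(1).
\end{align}
Letting $s\to0$ after the limit in $i$, we bound $\limsup D(\sigma_*\|\sigma)$ by the right side of~\eqref{eq:flim}. The same argument applies to $F$. This proves ``$\le$'' in~\eqref{eq:J}.

\vspace{4mm}
\noindent\textbf{Step 3 (lower bound on $J$):} Let $n\ge3$ be finite and odd, and use the isometry $W_q$ constructed in the previous proof, for which $\epsilon(W_q)=0$. The clock and shift matrices satisfy $a_0^n=a_1^n=\mathbb{I}$. Since $n$ is odd, also $(a_1a_0)^n=\lambda^{n(n-1)/2}\mathbb{I}=\mathbb{I}$. Each $a_i$ is conjugate to $\lambda a_i$, so its spectrum is the set of all $n$-th roots of unity. The spectrum of $y=x_0\Lambda^{-1}x_0^{-1}$ is therefore uniform on these roots.

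The average states of $E$ and $F$ are maximally mixed, and $W_q\phi_*=(y-\mathbb{I})x_1/\sqrt2$. Hence
\begin{align}
T(W_q)=\tau(f(y))=\frac1n\sum_{l=0}^{n-1}f(e^{2\pi il/n})=1-\log2+\sum_{j\ge1}\frac2{jn\,(j^2n^2-1)} .
\end{align}
This proves the second case of~\eqref{eq:J}.

For $n=\infty$, choose $q_i\to q$ such that each $q_i^3$ has finite odd order at least $3$. As before, $\epsilon(W_{q_i})\to0$. The functional $T$ does not depend on $q$, so $T(W_{q_i})\ge1-\log2$. This proves the first case.

\vspace{4mm}
\noindent\textbf{Step 4 (non-definability):} Suppose that $\Esq$ on $\mathbb{C}^{10}\otimes\mathbb{C}^{10}$ were definable in an o-minimal expansion of the real field. Then $h_2$ would be definable, since $h_2(t)$ is the squashed entanglement of $\sqrt{1-t}\ket{00}+\sqrt t\ket{11}$. The map $(q,t)\mapsto\rho_{q,t}$ is semialgebraic, and a limit in a real parameter is expressed by a first order formula. So the set
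\begin{align}
\{x\in[-1,1]:\ J(x+i\sqrt{1-x^2})=1-\log2\}
\end{align}
would be definable. By~\eqref{eq:J}, both this set and its complement are dense in $[-1,1]$. It is therefore not a finite union of points and intervals, a contradiction.
\end{proof}

The same conclusion holds in all larger local dimensions, by restriction. It also holds for a formula required to work only on full rank states, since $\Esq$ is continuous and the closure of a definable graph is definable.

Lastly, we show that von Neumann algebras restore attainment for every state. Variational formulas of the kind used below were applied to $\Esq$ in~\cite{FF22}.

\begin{theorem}\label{thm:exist}
Every state $\rho_{AB}$ on finite dimensional systems has an extension on a von Neumann algebra $\cM$ with $\frac12I(A:B\mid\cM)=\Esq(\rho_{AB})$.
\end{theorem}
\begin{proof}
Take a minimizing sequence of finite dimensional extensions $\omega^i_{ABE_i}$, with $\omega^i_{E_i}$ positive definite. Let $\mathcal{C}=\prod_i\mathcal{B}(E_i)$ be the $C^*$-algebra of bounded sequences. The limit of the $\omega^i$ along a free ultrafilter is a state $\omega$ on $\mathcal{B}(AB)\otimes\mathcal{C}$. It extends to a normal state on $\mathcal{B}(AB)\otimes\cM$, where $\cM=\mathcal{C}^{**}$. It suffices to show that $S(X|E_i)\to S(X|\cM)$ along the ultrafilter, for $X=A$, $B$ and $AB$.

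For a normal state $\alpha$ and a normal positive functional $\beta$, Kosaki's formula~\cite{Ko86,OP93} reads
\begin{align}\label{eq:kosaki}
D(\alpha\|\beta)&=\int_0^\infty\big(\mathbf{1}_{s<1}-Q_s\big)\frac{ds}s,\nonumber\\
Q_s&=\inf_x\big\{\alpha\big((\mathbb{I}-x)^\dagger(\mathbb{I}-x)\big)+s^{-1}\beta(xx^\dagger)\big\},
\end{align}
where $x$ ranges over the algebra. Apply it to $\alpha=\omega^i_{XE_i}$ and $\beta=\mathbb{I}_X\otimes\omega^i_{E_i}$, which satisfy $\alpha\le d\beta$ with $d=\dim X$. The infimum, denoted $Q^i_s$, is attained at the solution of $s^{-1}\beta x+x\alpha=\alpha$, namely $x=\int_0^\infty e^{-r\beta/s}\alpha\,e^{-r\alpha}dr$. For unit vectors $g,h$,
\begin{align}
|\langle g,xh\rangle|^2\le\int_0^\infty\|\alpha^{1/2}e^{-r\beta/s}g\|^2dr\int_0^\infty\|\alpha^{1/2}e^{-r\alpha}h\|^2dr\le\frac{sd}2\cdot\frac12 .
\end{align}
So for each $s$ the minimizers form a bounded sequence, that is, an element of $\mathcal{B}(X)\otimes\mathcal{C}$. By Kaplansky density, the infimum $Q_s$ for $\omega$ may be taken over $\mathcal{B}(X)\otimes\mathcal{C}$. Hence $Q^i_s\to Q_s$ along the ultrafilter.

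The norm bound and the choices $x=0,\mathbb{I}$ give $1-\sqrt{sd}\le Q_s^i\le\min\{1,d/s\}$. Together with $Q^i_s\ge0$, this controls both tails of the integral in~\eqref{eq:kosaki} uniformly in $i$. Also $Q^i_s$ is nonincreasing in $s$ while $sQ^i_s$ is nondecreasing, so these functions are equicontinuous on compact subsets of $(0,\infty)$. The integrals therefore converge.
\end{proof}

\section{Conclusion}
The unbounded conditioning system in squashed entanglement cannot be removed by any finite reformulation. From local dimension ten onward, the function distinguishes a dense set of roots of unity from irrational phases, which no finite formula can do. In local dimension nine, the optimum can lie outside Hilbert space extensions altogether. Even when a finite dimensional optimum exists there, its dimension can be arbitrarily large. Von Neumann algebras always suffice for attainment.

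These results concern exact formulas and exact optimizers. We have not decided whether an algorithm can approximate $\Esq$ to any prescribed accuracy. Nor have we decided whether some extension on a von Neumann algebra has CMI strictly below $2\Esq$, a question closely related to the convergence of the semidefinite hierarchy of~\cite{FF22}.

\section{Acknowledgements}
This work starts from the paper of Ahmed and Smith~\cite{AS26}. The focus on maximally correlated states, and the description of their extensions by matrices, are taken from there.

\end{document}
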